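\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}

\title{Spoiler-Proof Seats-Votes Functions:\\ A Short Proof of Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a party election, a spoiler is a party whose withdrawal costs some other party seats. Boratyn, S\l{}omczy\'nski, Stolicki, and Szufa proved that the identity is the only seats-votes function (a symmetric, weakly monotonic map from vote shares to seat shares that gives nothing to parties without votes) that has no spoilers, whatever the number of parties and however the freed votes are redistributed. Their proof optimizes over the faces of a simplex and then solves a sequence of functional equations.

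We prove the same theorem without either step. If a party is overrepresented in some election, then withdrawals lead from that election, and also from an election among equally strong parties, to one and the same profile. At that profile, spoiler-proofness promises more seats than there are. The argument also shows that the symmetry axiom can be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an election divides seats among parties, a party is called a \emph{spoiler} if removing it, and passing its votes to the others, lowers the seat share of one of them. This definition is due to Boratyn, S\l{}omczy\'nski, Stolicki, and Szufa \cite{BSSS}. Their main theorem says that a \emph{seats-votes function} avoids spoilers for all sets of parties and all vote redistributions exactly when each party's seat share always equals its vote share.

In this paper, we derive that theorem directly from the definitions, by comparing three elections.

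\subsection{Contribution}

\textbf{First.} We give a short, self-contained proof of the theorem (Theorem~\ref{thm:main}). It consists of the observation that removals can be repeated, followed by one chain of inequalities. It covers every profile of the original model, including those with irrational shares or infinitely many parties, while assuming spoiler-proofness only for finite sets of parties.

\textbf{Second.} By changing one choice in the proof, we show that symmetry is redundant. Weak monotonicity is redundant too, provided that we either consider only profiles with finitely many parties or require spoiler-proofness for infinite sets of parties as well (Theorem~\ref{thm:axioms}).

\subsection{Related Work}

The only earlier proof of the theorem that we know is the original one \cite[Sec.~6 and Appendix~A]{BSSS}. Its first stage shows that a party's payoff is a function $\varphi$ of its own vote share alone. For this, the payoff is maximized over a slice of the simplex by induction on faces, and then minimized over that slice with the help of a virtual party. The second stage derives the equations $\varphi(nt)=n\varphi(t)$, solves them on the rationals, and extends the solution to the reals by two-sided approximation. We borrow the use of auxiliary parties from that proof, but need neither stage. The same paper contains a separate result on general zero-sum voting methods, which is not our subject.

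In the theory of claims problems, proportionality has long been characterized by immunity to the merging and splitting of claims \cite{ONeill,Chun}. De Frutos \cite{deFrutos} showed that no symmetry axiom is needed there, so Theorem~\ref{thm:axioms} has a precedent in that setting. See \cite{JMS,CL} for later developments.

Similar characterizations of blockchain rewards are due to Chen, Papadimitriou, and Roughgarden \cite{CPR} and to Leshno and Strack \cite{LS}. The argument closest to ours is that of \cite[Theorem~1]{CPR}. It treats integer weights by induction from the profile of equal participants, using one axiom for the upper bound and another for the lower bound. The use of an equal profile as a benchmark comes from this literature. What we add is a profile that can be reached both from the benchmark and from the given election. With it, we never have to split the given election into equal units or to prove that merging preserves payoffs.

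\section{Introductory Example}\label{sec:example}

Suppose that a rule awards party $A$ $45\%$ of the seats for $38\%$ of the votes, in the election $\bx$ of Table~\ref{tbl:example}. Suppose also that in the election $\bu$, where five other parties are tied, it awards each of them $20\%$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccccc}
\toprule
election & $A$ & $B$ & $C$ & $D$ & $E$ & $F$ & $G$ & $H$\\
\midrule
$\bx$ & 38 & 35 & 27 & 0 & 0 & 0 & 0 & 0\\
$\bu$ & 0 & 0 & 0 & 20 & 20 & 20 & 20 & 20\\
$\by$ & 40 & 0 & 0 & 20 & 20 & 20 & 0 & 0\\
\bottomrule
\end{tabular}
\caption{Vote shares in three elections, in percent.}
\label{tbl:example}
\end{table}

The election $\by$ can arise from $\bx$ when $B$ and $C$ withdraw. If there are no spoilers, $A$ therefore gets at least $45\%$ of the seats in $\by$. But $\by$ can also arise from $\bu$ when $G$ and $H$ withdraw, so $D$, $E$, and $F$ get at least $20\%$ each. This makes $105\%$. The general proof is the same calculation, with $2/5$ replaced by any fraction between a party's vote share and its seat share.

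\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{BSSS}. \emph{Parties} are natural numbers. Both \emph{profiles} (vectors of vote shares) and \emph{payoff vectors} (vectors of seat shares) belong to
\[
  \Delta:=\Big\{\bx\in[0,1]^{\N}:\ \sum_{j\in\N}x_j=1\Big\}.
\]
Let $\supp\bx:=\{j:x_j>0\}$, and call $\bx$ \emph{finite} if this set is finite. For $P\subseteq\N$, let $\Delta_P:=\{\bx\in\Delta:\supp\bx\subseteq P\}$.

\begin{definition}[Seats-Votes Function]
A map $f:\Delta\to\Delta$ is a \emph{seats-votes function} if it satisfies three axioms:
\begin{description}
\item[symmetry] $f$ commutes with every permutation of the coordinates;
\item[weak monotonicity] if $y_i>x_i$ and $y_j\le x_j$ for all $j\ne i$, then $f_i(\by)\ge f_i(\bx)$;
\item[negative unanimity] if $x_i=0$, then $f_i(\bx)=0$.
\end{description}
\end{definition}

\section{Definition of a Spoiler}\label{sec:def}

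Let $P$ be a set of at least two parties, and let $d\in P$. When $d$ is removed, its votes go to the others. For vote shares, the admissible redistributions are the following maps \cite[Sec.~5]{BSSS}.

\begin{definition}[Monotonic Projection]
A map $\rho:\Delta_P\to\Delta_{P\setminus\{d\}}$ is a \emph{monotonic projection} if $\rho_j(\bx)\ge x_j$ for all $\bx\in\Delta_P$ and $j\ne d$. (Since shares sum to $1$, such a map fixes $\Delta_{P\setminus\{d\}}$ pointwise, so $\rho^2=\rho$.)
\end{definition}

\begin{definition}[Spoiler-Proofness]\label{def:sp}
Let $f:\Delta\to\Delta$ satisfy negative unanimity. Party $d$ is a \emph{spoiler} at $\bx\in\Delta_P$ under a monotonic projection $\rho:\Delta_P\to\Delta_{P\setminus\{d\}}$ if no monotonic projection $\pi:\Delta_P\to\Delta_{P\setminus\{d\}}$ satisfies $f(\rho(\bx))=\pi(f(\bx))$. We call $f$ \emph{spoiler-proof} if there is no spoiler for any finite $P$ and any $d$, $\bx$, and $\rho$.
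\end{definition}

One may require this for infinite $P$ as well. Theorem~\ref{thm:main} holds under both readings, as the identity meets the stronger requirement and our uniqueness proof uses only the weaker one.

In plain terms, under a spoiler-proof $f$ the removal of one party harms no other. That is, for finite profiles $\bx$ and $\by$,
\begin{equation}\label{eq:sp}
  y_d=0\ \text{ and }\ y_j\ge x_j\ \text{ for all } j\ne d
  \quad\Longrightarrow\quad
  f_j(\by)\ge f_j(\bx)\ \text{ for all } j\ne d.
\end{equation}
Indeed, if $x_d=0$, then $\by=\bx$. Otherwise, take $P=\supp\by\cup\{d\}$. The monotonic projection $\rho(\bz)=\bz+(z_d/x_d)(\by-\bx)$ sends $\bx$ to $\by$, so $f_j(\by)=\pi_j(f(\bx))\ge f_j(\bx)$ for some monotonic projection $\pi$.

\section{Spoiler-Proofness}\label{sec:proof}

We first note that several parties can be removed just as well as one.

\begin{lemma}\label{lem:many}
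Let $f$ be spoiler-proof, and let $\bx$ and $\by$ be finite profiles with $y_j\ge x_j$ for all $j\in S:=\supp\by$. Then $f_j(\by)\ge f_j(\bx)$ for all $j\in S$.
\end{lemma}

\begin{proof}
If $\supp\bx\subseteq S$, then $\bx=\by$. Otherwise, remove the parties of $(\supp\bx)\setminus S$ in turn, each handing all its votes to the next. The last one holds $1-\sum_{j\in S}x_j=\sum_{j\in S}(y_j-x_j)$ and hands $y_j-x_j$ to each $j\in S$, which produces $\by$. Apply \eqref{eq:sp} at each step.
\end{proof}

\begin{theorem}[Boratyn et al.\ \cite{BSSS}]\label{thm:main}
A seats-votes function $f$ is spoiler-proof if and only if $f(\bx)=\bx$ for every $\bx\in\Delta$.
\end{theorem}

\begin{proof}
The identity satisfies the three axioms, and it is spoiler-proof: take $\pi=\rho$.

Now let $f$ be spoiler-proof, and suppose that $f(\bx)\ne\bx$. Both vectors sum to $1$, so there are a party $i$ and integers $0<k<n$ such that
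\[
  x_i<\frac{k}{n}<f_i(\bx).
\]
We may assume that $\bx$ is finite. If it is not, give $i$ the votes of all parties $j>m$, for a large $m>i$. The left inequality survives because $\sum_{j>m}x_j\to0$, and the right one by weak monotonicity.

Choose $n$ parties outside $\supp\bx\cup\{i\}$, and let $\bu$ be the profile in which each of them has $1/n$. By symmetry and negative unanimity, $f(\bu)=\bu$. Let $K$ consist of $n-k$ of these parties, and let $\by$ be the profile in which $i$ has $k/n$ and each member of $K$ has $1/n$. On its support $\{i\}\cup K$, the profile $\by$ is coordinatewise at least as large as both $\bx$ and $\bu$. Hence, by Lemma~\ref{lem:many},
\begin{equation}\label{eq:main}
  1\ \ge\ f_i(\by)+\sum_{j\in K}f_j(\by)
   \ \ge\ f_i(\bx)+\sum_{j\in K}f_j(\bu)
   \ >\ \frac{k}{n}+\frac{n-k}{n}\ =\ 1,
\end{equation}
a contradiction.
\end{proof}

\begin{remark}
The model allows a party with no votes to receive some in a redistribution. Both our proof and the original one use this, and it cannot be avoided. On finite profiles, equal division among the parties with votes satisfies all three axioms, and it has no spoilers as long as votes pass only to parties that already have some.
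\end{remark}

The proof used symmetry and weak monotonicity once each, which makes it easy to see how far they are needed.

\begin{theorem}\label{thm:axioms}
Let $f:\Delta\to\Delta$ satisfy negative unanimity and be spoiler-proof. Then $f(\bx)=\bx$ for every finite profile $\bx$. The same holds for every $\bx\in\Delta$ if, in addition, either \textup{(a)} $f$ is weakly monotonic, or \textup{(b)} $f$ has no spoilers for infinite sets $P$.
\end{theorem}

\noindent The idea is to let $K$ consist of the best-paid parties in $\bu$. The details are in Appendix~A.

\section{Conclusions}

We have shown that the uniqueness of the spoiler-proof seats-votes function follows from a single count of seats. An overrepresented party would keep its surplus when its rivals withdraw, parties from a tied election would keep their proportional shares, and one profile puts these guarantees in conflict. The proof also locates a spoiler for any other seats-votes function: it is one of the parties removed on the way from $\bx$ to $\by$ or from $\bu$ to $\by$.

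\section*{Appendix}

\subsection*{A\quad Proof of Theorem~\ref{thm:axioms}}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, let $K$ consist of $n-k$ parties of $\supp\bu$ with the largest payoffs $f_j(\bu)$. By negative unanimity, the $n$ payoffs on $\supp\bu$ sum to $1$, so $\sum_{j\in K}f_j(\bu)\ge(n-k)/n$. Thus \eqref{eq:main} holds without symmetry. Weak monotonicity served only to make $\bx$ finite. This proves the claim for finite profiles, as well as case~(a).

In case~(b), the derivation of \eqref{eq:sp} applies to all profiles. Suppose first that $x_d=0$ for some $d$. For $i\ne d$, let $\bz$ be the finite profile with $z_i=x_i$ and $z_d=1-x_i$. Applying \eqref{eq:sp} to the passage from $\bz$ to $\bx$ gives $f_i(\bx)\ge f_i(\bz)=x_i$. These lower bounds sum to $1$, so $f(\bx)=\bx$.

Finally, take any $\bx$ and any $i$. Choose distinct parties $d$ and $j$ other than $i$, and obtain $\by$ by handing the votes of $d$ to $j$. Since $y_d=0$, we have $f(\by)=\by$, and \eqref{eq:sp} gives $f_i(\bx)\le f_i(\by)=x_i$. As $i$ was arbitrary and both vectors sum to $1$, we conclude that $f(\bx)=\bx$.
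\end{proof}

\end{document}
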